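# Tests for Heterogeneous Treatment Effect with Many Covariates and Slow Nuisance Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The projection test of Yu (2024) detects heterogeneity in the conditional average treatment effect along a fixed number of covariates. It needs the product of the two nuisance errors to be $o(n^{-1/2})$. We allow the number $p$ of tested covariates to grow as any power of $n$, and the nuisance errors to decay as slowly as $(\log p)^{-3}$. Detectability is then governed by a weighted sum of squared population $t$-ratios, whose weight solves an obstacle problem for subharmonic functions. A single test is consistent whenever this sum exceeds a power of $\log p$. If the sum is below a negative power of $\log p$, and the signal is smaller than the error of the outcome regression, no test has nontrivial worst-case power. For sparse heterogeneity this gives the exact detection boundary, including its constant. Under the product-rate condition it is the Ingster–Donoho–Jin boundary. Slower nuisance estimators lead to a new boundary, part of which cannot be reached by higher criticism or by any other test that is monotone in the absolute scores.

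## 1 Introduction

Debiased machine learning has made inference on the average treatment effect routine under unconfoundedness (Chernozhukov et al., 2018). A natural next question is whether the conditional average treatment effect (CATE) varies with the covariates. Yu (2024, Theorem 1) answers it with the CATE Projection Test (CPT), a Wald test for the slopes in a regression of the doubly robust pseudo-outcome on a dictionary $b(X)$. The theorem requires a dictionary of fixed dimension. It also requires the errors $\varepsilon_e$ and $\varepsilon_\mu$ of the propensity score and outcome regression to satisfy $\varepsilon_e\varepsilon_\mu=o(n^{-1/2})$. Both requirements are restrictive in high dimensions, where the effect modifiers are unknown and the learners converge slowly.

We remove both requirements and determine the power that remains available. The dictionary may have $p\gg n$ dependent entries with an unknown sub-Gaussian law. Let $t_j$ be the population $t$-ratio of its $j$-th entry, and define $a\ge0$ by $p^a=\max\{1,n\varepsilon_e^2\varepsilon_\mu^2\}$. Our results concern the parameter

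$$I_a(t)=\sum_{j=1}^p t_j^2\,p^{\,u_a(t_j/\sqrt{2\log p})},$$

where $u_a$ is the largest subharmonic function below an explicit obstacle. Theorem 1 gives a test with vanishing size that is consistent when $I_a(t)\ge(\log p)^{17}$. Theorem 2 shows that configurations with $I_a(t)\le(\log p)^{-10}$ are undetectable, unless the outcome regression is accurate enough to reveal them. Theorem 3 derives the exact boundary for sparse heterogeneity and shows that monotone tests miss part of it.

There is a growing literature on omnibus tests for heterogeneity. Crump et al. (2008) use series estimators. Semenova and Chernozhukov (2021) and Wang et al. (2026) combine growing bases with machine learning, and Belloni et al. (2018) give simultaneous inference on many orthogonal moments. Lapenta et al. (2026) and Lu and Song (2026) propose integrated conditional moment tests for prespecified covariates. Yu (2026) repairs the null degeneracy of the CATE variance test by sample splitting. These papers impose conditions that make nuisance bias negligible. Here the bias may be polynomially larger than the standard error of a coefficient.

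Our results also relate to sparse signal detection. The Gaussian detection boundary is due to Ingster (1997), and Donoho and Jin (2004) attain it by higher criticism. Ingster et al. (2010) and Arias-Castro et al. (2011) treat linear regression, and Cai and Wu (2014) treat general sparse mixtures. The null hypotheses in these papers carry no unknown bias. The closest work with an enlarged null is that of Carpentier and Verzelen (2019) and Kania et al. (2025), who obtain separation rates for testing sparsity and for tolerant testing. To our knowledge, the boundary for $a>0$ is new even in the Gaussian sequence model.

Several tools are borrowed. We treat the learners as black boxes of given accuracy, following Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). We hide confounding by random signs, as in Robins et al. (2009). Our variance formula is a case of the Fock space isometry for Poisson processes (Last and Penrose, 2011), and coordinatewise U-statistics of several orders appear in He et al. (2021). The use of duality together with complex analysis follows the approach of Polyanskiy and Wu (2019).

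Section 2 states the model and the hypotheses. Section 3 presents the parameter, its estimator, the test and its optimality. Section 4 works through an example, and Section 5 concludes. Proofs are in Appendix A.

## 2 Identification of CATE and Hypotheses

We observe $n$ i.i.d. copies $O_i$ of $O=(Y,D,X)$, where $D\in\{0,1\}$ and $Y=DY(1)+(1-D)Y(0)$. Write

$$\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x],\quad e_0(x)=P(D=1\mid X=x),\quad \mu_0(d,x)=\mathbb E[Y\mid D=d,X=x].$$

Fix $\xi\in(0,1/2)$ and $K\ge2$.

**Assumption 1** (Unconfoundedness). $D\perp(Y(1),Y(0))\mid X$.

**Assumption 2** (Overlap). $\xi\le e_0\le1-\xi$.

Under these assumptions $\tau(X)=\mathbb E[\psi\mid X]$, where

$$\psi=D\frac{Y-\mu_0(1,X)}{e_0(X)}-(1-D)\frac{Y-\mu_0(0,X)}{1-e_0(X)}+\mu_0(1,X)-\mu_0(0,X).\tag{1}$$

Let $b=b(X)\in\mathbb R^p$ be the dictionary without its constant, and let $\tilde b=b-\mathbb Eb$.

**Definition 1** (Population $t$-ratios). *For $j=1,\dots,p$, let*

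$$\gamma_j=\operatorname{Cov}(\tau(X),b_j),\qquad \sigma_j^2=\operatorname{Var}\big((\psi-\mathbb E\psi)\tilde b_j\big),\qquad t_j=\sqrt n\,\gamma_j/\sigma_j.$$

The covariance is identified by $\gamma_j=\operatorname{Cov}(\psi,b_j)$, and $\sigma_j^2$ is the variance of its influence function. The slopes tested by the CPT are $\beta_x=\operatorname{Var}(b)^{-1}\gamma$. Its hypotheses can therefore be written as

$$H_0:t=0,\qquad H_1:t\ne0.\tag{2}$$

A constant CATE implies $H_0$. We do not assume that $\tau$ is linear in $b$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_q$ for the $L_q(P)$ norm. Put

$$\ell=\log p,\qquad\lambda=\sqrt{2\log p}.$$

**Assumption 3** (Dictionary). *We have $n^{1/K}\le p\le n^K$, $\min_j\sigma_j\ge1/K$ and $\|\tau\|_8\le K$. For all $h\in\mathbb R^p$, $\mathbb E\exp(h'\tilde b)\le\exp(K^2\|h\|^2)$.*

The last condition follows from the bound $\|b(X)\|<K$ used for the CPT. It also covers independent bounded covariates, and Gaussian covariates whose covariance has bounded norm.

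**Assumption 4** (Nuisance estimators). *The estimators $\hat e$ and $\hat\mu$ come from an independent sample and are treated as fixed. They satisfy $\xi\le\hat e\le1-\xi$ and $\mathbb E[(Y-\hat\mu(D,X))^4\mid D,X]\le K^4$. For given $\varepsilon_e,\varepsilon_\mu\in(0,\ell^{-3}]$,*

$$\|\hat e-e_0\|_2\le\varepsilon_e,\qquad\max_{d=0,1}\|\hat\mu(d,\cdot)-\mu_0(d,\cdot)\|_2\le\varepsilon_\mu.$$

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–4. Define $a=a_n\ge0$ by

$$p^a=\max\{1,\ n\varepsilon_e^2\varepsilon_\mu^2\}.\tag{3}$$

The product-rate condition gives $a=0$. Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $\xi$, and $n$ is sufficiently large.

## 3 Tests for Heterogeneous Treatment Effect

### 3.1 The Weighted Projection Parameter

Let $\hat\psi$ be (1) with $(\hat e,\hat\mu)$ in place of $(e_0,\mu_0)$. Put

$$\tilde\gamma_j=\operatorname{Cov}(\hat\psi,b_j),\qquad\tilde\sigma_j^2=\operatorname{Var}\big((\hat\psi-\mathbb E\hat\psi)\tilde b_j\big),\qquad\tilde t_j=\sqrt n\,\tilde\gamma_j/\sigma_j.$$

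**Proposition 1** (Nuisance Bias). *For every $P\in\mathcal P$,*

$$\|\tilde t-t\|^2\le C\ell p^a,\qquad\max_j|\tilde\sigma_j-\sigma_j|\le C\ell^{-3/2}.$$

Thus all $p$ coordinates share one bias budget. It allows about $p^a$ spurious effect modifiers, whose positions and sizes are unknown. The next definition measures the signal that can be distinguished from them. For $0\le\alpha\le1$, let

$$\omega_\alpha(x)=\begin{cases}x^2-\tfrac12,&|x|\le\tfrac12\sqrt{1-\alpha},\\[2pt]-\tfrac\alpha2-\big(\sqrt{1-\alpha}-|x|\big)_+^2,&\text{otherwise.}\end{cases}$$

**Definition 2** (Weighted Projection Parameter). *For $a\le1/2$, call a subharmonic function $v$ on $\mathbb C$ admissible if*

$$v(x+iy)\le y^2+\omega_a(x)\quad\text{and}\quad v(x)\le-a\qquad\text{for all }x,y\in\mathbb R.\tag{4}$$

*Let $u_a$ be the pointwise supremum of the admissible functions. For $a>1/2$, let $u_a\equiv-a$. Define*

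$$w(\theta)=\theta^2p^{\,u_a(\theta/\lambda)},\qquad I_a(t)=\sum_{j=1}^pw(t_j).$$

The intuition for (4) is as follows. The mean of a statistic of a Gaussian score is an entire function of the score's mean, and the logarithm of its modulus is subharmonic. Controlling the variance restricts this function in the whole plane. Controlling the nuisance bias restricts it further, but only on the real line.

**Proposition 2** (Properties of the Weight). *On $\mathbb R$, the function $u_a$ is even, 1-Lipschitz and nondecreasing in $|x|$, and it equals $-a$ for $|x|\ge1$. If $a\le1/2$, then:*

*(i) $\omega_{2a}\le u_a\le\omega_a$ on $\mathbb R$.*

*(ii) Each value in $(-1/2,-a)$ is taken exactly once on $(0,\infty)$.*

*(iii) If $a>0$, then $u_a(x)>\omega_{2a}(x)$ for $\frac12\sqrt{1-2a}<x<\sqrt{1-2a}$.*

### 3.2 Weighted Projection Test (WPT)

We first replace $w$ by a function that has a good unbiased estimator. For an entire function $f$ that is real on $\mathbb R$, put

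$$V_f(\theta)=\sum_{q\ge1}\frac{f^{(q)}(\theta)^2}{q!}.$$

**Proposition 3** (Entire Majorant). *There is an entire function $f$, depending only on $(p,a)$, such that for all real $\theta$,*

$$w(\theta)\le f(\theta)\le C\ell^4p^{-a}\theta^2,\qquad V_f(\theta)\le C\ell^{12}\{p^{-1}+w(\theta)\}.\tag{5}$$

The proof constructs $f$ from a weighted Bergman kernel. Any function satisfying (5) may be used below.

Errors of normal approximation could accumulate over $p\gg n$ coordinates. The next result avoids such approximations, because it gives exact moments under any distribution with finite variance.

**Proposition 4** (Unbiased Estimator). *Let $U_1,U_2,\dots$ be i.i.d. square-integrable vectors in $\mathbb R^p$, and let $N\sim\mathrm{Poisson}(m)$ be independent of them. Put $\theta=m\mathbb EU_1$ and $\Omega=m\mathbb E[U_1U_1']$, and suppose that $\max_j\Omega_{jj}\le1$. Let $f$ be entire and real on $\mathbb R$, with $V_f(\theta_j)<\infty$ for all $j$. Define*

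$$T=\sum_{j=1}^p\sum_{q=0}^Nf^{(q)}(0)H_{q,j},\qquad H_{q,j}=\sum_{1\le l_1<\dots<l_q\le N}U_{l_1j}\cdots U_{l_qj},\tag{6}$$

*with $H_{0,j}=1$. Then*

$$\mathbb ET=\sum_jf(\theta_j),\qquad\operatorname{Var}(T)\le\|\Omega\|\sum_jV_f(\theta_j).$$

The WPT has four steps.

1. Form $M=\lfloor n/k\rfloor$ blocks of size $k=\lceil\ell^2\rceil$. Let $G_l\in\mathbb R^p$ be the unbiased sample covariance of $\hat\psi$ and $b$ in block $l$.
2. From the first $M_0=\lceil M/\ell\rceil$ blocks, compute $\hat S_j^2=(k/M_0)\sum_{l\le M_0}G_{lj}^2$.
3. Draw $N\sim\mathrm{Poisson}(m)$ with $m=(1-3/\ell)M$. If $N>M-M_0$ or some $\hat S_j=0$, do not reject. Otherwise set
$$U_{lj}=\sqrt{k(1-1/\ell)/m}\;G_{M_0+l,\,j}/\hat S_j,\qquad l\le N.$$
4. Compute (6) with the function $f$ of Proposition 3, and reject if $T>\ell^{10}$.

**Theorem 1** (Weighted Projection Test). *Under Assumptions 1–4, as $n\to\infty$,*

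$$\sup_{P\in\mathcal P:\ t=0}P(\text{WPT rejects})\to0,\qquad\sup_{P\in\mathcal P:\ I_a(t)\ge\ell^{17}}P(\text{WPT does not reject})\to0.$$

The test uses the accuracy bounds only through $a$. It needs no knowledge of the number or sizes of the nonzero $t_j$.

Since its size vanishes, the WPT can be added to the CPT as a power enhancement in the sense of Fan et al. (2015). Suppose that the conditions of Yu (2024, Theorem 1) also hold for a fixed subvector of $b$. Add $n\cdot1\{\text{WPT rejects}\}$ to the Wald statistic. The $\chi^2$ limit under $H_0$ is unchanged, no power is lost, and the test becomes consistent whenever $I_a(t)\ge\ell^{17}$.

### 3.3 Optimality of the WPT

Write $t\succeq t^0$ if, for every $j$, the $j$-th largest absolute entry of $t$ is at least that of $t^0$. This implies $I_a(t)\ge I_a(t^0)$. Hence the WPT is uniformly consistent against $\{t\succeq t^0\}$ when $I_a(t^0)\ge\ell^{17}$. The converse holds for each configuration $t^0$ separately.

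**Theorem 2** (Lower Bound). *Let $X\in\mathbb R^p$, $b(x)=x$, $\hat e\equiv1/2$ and $\hat\mu\equiv0$. Let $t^0\in\mathbb R^p$ be any sequence with*

$$I_a(t^0)\le\ell^{-10},\qquad\|t^0\|^2\le n\varepsilon_\mu^2\,\ell^{-4}.$$

*Then every sequence of tests, possibly randomized, satisfies*

$$\sup_{P\in\mathcal P:\ \tau\equiv0}P(\text{reject})+\sup_{P\in\mathcal P:\ t\succeq t^0}P(\text{do not reject})\ge1-o(1).\tag{7}$$

Some condition like the second one is needed. If the variation of $\tau$ is much larger than $\varepsilon_\mu$, then $\hat\mu(1,\cdot)-\hat\mu(0,\cdot)$ already displays it.

The optimality is minimax, with the covariate law unknown. It does not exclude gains for a particular correlated design, such as those of Hall and Jin (2010).

### 3.4 Detection Boundary for Sparse Heterogeneity

Fix $a\in[0,1/2)$, $\kappa\in(1/2,1)$ and $r>0$. Let $t^0$ have $s=\lceil p^{1-\kappa}\rceil$ entries equal to $\sqrt{2r\log p}$ and the rest equal to zero. For $\kappa<1-\alpha/2$, define

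$$r_\alpha(\kappa)=\begin{cases}\kappa-\tfrac12,&\kappa\le(3-\alpha)/4,\\[2pt]\big(\sqrt{1-\alpha}-\sqrt{1-\kappa-\alpha/2}\big)^2,&\text{otherwise.}\end{cases}$$

Then $r_0$ is the Ingster–Donoho–Jin boundary.

Call a test *monotone* if its rejection probability is a nondecreasing function of the absolute scores $|\sum_i\hat\psi(O_i)b_j(X_i)|$, $j\le p$. Sums of squares, maxima, thresholded sums and higher criticism of these scores are monotone, whatever their critical values. The laws used in our lower bounds have $\mathbb Eb=0$ and asymptotically equal $\sigma_j$, so these are the natural scores.

**Theorem 3** (Exact Detection Boundary). *For the negative statements below, take the setting of Theorem 2 and assume $s\ell^6\le n\varepsilon_\mu^2$. If $\kappa>1-a$, then (7) holds for every $r$. If $\kappa<1-a$, let $r^*$ be the unique solution of*

$$u_a(\sqrt{r^*})=\kappa-1.$$

*(i) If $r>r^*$, the WPT has vanishing size and is uniformly consistent against $\{t\succeq t^0\}$. If $r<r^*$, then (7) holds for every test.*

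*(ii) We have $r_a(\kappa)\le r^*\le r_{2a}(\kappa)$. In particular, $r^*=r_0(\kappa)$ if $a=0$ or $\kappa\le(3-2a)/4$. In all other cases $r^*<r_{2a}(\kappa)$.*

*(iii) If $r<r_{2a}(\kappa)$, then (7) holds for every monotone test.*

So for $a>0$ and $(3-2a)/4<\kappa<1-a$, there is an interval of signal strengths on which the WPT is consistent and every monotone test is powerless.

## 4 Illustration

Let $p=n$ and $\varepsilon_e=\varepsilon_\mu=n^{-1/5}$, so that $a=1/5$. The product-rate condition fails. Up to logarithms, the bias of a single coefficient can be $n^{1/10}$ standard errors. Table 1 evaluates Theorem 3 in this case.

Table 1: Critical Signal Strength when $p=n$ and $\varepsilon_e=\varepsilon_\mu=n^{-1/5}$

| Effect modifiers $s$ | Without bias, $r_0$ | Optimal, $r^*$ | Lower bound for monotone tests |
|---|---|---|---|
| $n^{0.40}$ | 0.100 | 0.100 | 0.100 |
| $n^{0.35}$ | 0.150 | 0.150 | 0.150 |
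| $n^{0.25}$ | 0.250 | in $[0.257,\,0.304)$ | 0.304 |
| $n^{0.21}$ | 0.293 | in $[0.317,\,0.455)$ | 0.455 |
| $n^{0.15}$ | 0.375 | $\infty$ | $\infty$ |

The entries are rounded values of the formulas in Section 3.4, not simulation results.

With at least $n^{0.35}$ effect modifiers, the slow learners do not change the boundary. With polynomially fewer than $n^{0.2}$, signals of this order cannot be told apart from confounding.

Dense heterogeneity tolerates even slower learners. For $a\le1/2$ we have $w(\theta)\ge p^{-1/2}\theta^2$. Hence, when $p=n$, errors of order $n^{-1/8}$ suffice to detect every $t$ with $\|t\|^2\ge\sqrt p\,\ell^{17}$.

## 5 Conclusion

This paper extends the CATE projection test to polynomially many covariates and to learners that violate the product-rate condition. One parameter, $I_a(t)$, decides detectability up to logarithmic factors and yields the exact constant in the sparse detection boundary.

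The results have limitations. We assume more moments than the CPT does. When the product-rate condition fails, the test needs an upper bound on the product of the errors. The function $u_a$ is characterized exactly, but we have no closed form for it on the interval in Proposition 2(iii). The logarithmic powers are not optimized, and calibration for moderate samples is left open.

## A Appendix: Proofs

We write $u=u_a$, $\phi$ for the standard normal density, and $dA$ for area measure on $\mathbb C$. The basic facts on subharmonic functions used below are in Ransford (1995).

**Proof of Proposition 1.** Direct calculation gives

$$B(X):=\mathbb E[\hat\psi\mid X]-\tau(X)=(e_0-\hat e)\left\{\frac{\mu_0(1,\cdot)-\hat\mu(1,\cdot)}{\hat e}+\frac{\mu_0(0,\cdot)-\hat\mu(0,\cdot)}{1-\hat e}\right\}.$$

Assumption 4 implies $|\hat\mu-\mu_0|\le K$. Hence $|B|\le C$, and $\mathbb E|B|\le C\varepsilon_e\varepsilon_\mu$ by Cauchy–Schwarz.

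For a unit vector $h$, we have $h'(\tilde\gamma-\gamma)=\mathbb E[B\,h'\tilde b]$. Split this expectation at $|h'\tilde b|=C\sqrt\ell$, as in the proof of the level-one inequality (Talagrand, 1996). The sub-Gaussian tail gives

$$\|\tilde\gamma-\gamma\|\le C\sqrt\ell\,\varepsilon_e\varepsilon_\mu+n^{-1}.$$

The first claim follows from $\sigma_j\ge1/K$.

Next, $\mathbb E[(\hat\psi-\psi)^2\mid X]$ is at most $C\{(\hat e-e_0)^2+\sum_d(\hat\mu(d,\cdot)-\mu_0(d,\cdot))^2\}$. This function is bounded, so its $L_2$ norm is at most $C(\varepsilon_e+\varepsilon_\mu)$. Cauchy–Schwarz gives $\|(\hat\psi-\psi)\tilde b_j\|_2^2\le C\ell^{-3}$. Together with $|\mathbb E(\hat\psi-\psi)|\le C\varepsilon_e\varepsilon_\mu$, this proves the second claim. That claim does not use the lower bound on $\sigma_j$. □

**Proof of Proposition 2.** The case $a>1/2$ is immediate, so let $a\le1/2$. Direct maximization gives

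$$\omega_\alpha(x)=\sup_{\eta\in\mathbb R}\{\chi_\alpha(\eta)-(\eta-x)^2\},\qquad\chi_\alpha(\eta)=\min\Big\{\frac{\eta^2-1}2,-\frac\alpha2\Big\}.\tag{A.1}$$

For $x\ge0$ we have $\omega_\alpha'(x)=2\min\{x,(\sqrt{1-\alpha}-x)_+\}$. Thus $\omega_\alpha$ is 1-Lipschitz, takes values in $[-1/2,-\alpha/2]$, is nonincreasing in $\alpha$, and satisfies $\omega_\alpha''\ge-2$.

It follows that $v_0(x+iy)=y^2+\omega_{2a}(x)$ is admissible. This proves (i), and shows that $u(x)=-a$ for real $|x|\ge1$. By (A.1), it also gives

$$u(x)\ge\omega_{2a}(x)\ge-a-\big(\sqrt{1-2a}-|x|\big)_+^2.\tag{A.2}$$

*Regularity.* An admissible $v$ is at most $1$ on the strip $|y|\le1$ and at most $-a$ on $\mathbb R$. The Phragmén–Lindelöf principle on each half of the strip gives

$$v(x+iy)\le-a+2|y|,\qquad|y|\le1.\tag{A.3}$$

The upper semicontinuous regularization of $u$ is subharmonic. It satisfies the first bound in (4) and the bound (A.3), because their right sides are continuous. It is therefore admissible, and so equals $u$.

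By symmetry, $u$ is even in $x$ and in $y$. For real $h$, the function $u(\cdot+h)-|h|$ is admissible. Hence $u$ is 1-Lipschitz in $x$.

*Monotonicity.* Let $H$ be the half-plane $\{x\ge h\}$ or $\{y\ge h\}$ with $h>0$, and let $\rho$ be the reflection in its boundary. Define $v=\max\{u,u\circ\rho\}$ on $H$ and $v=u$ elsewhere. This function is upper semicontinuous, and it is subharmonic off $\partial H$. It satisfies the submean inequality on $\partial H$, because there $v=u$, while $v\ge u$ everywhere.

The constraints (4) weaken as $|x|$ or $|y|$ increases, so $v$ is admissible. Hence $u\circ\rho\le u$ on $H$. Thus $u$ is nondecreasing in $|x|$ and in $|y|$. In particular,

$$u(\zeta)\ge u(x)-|\zeta-x|\qquad(x\in\mathbb R,\ \zeta\in\mathbb C).\tag{A.4}$$

*Part (ii).* Existence follows from continuity, $u(0)=-1/2$ and $u(1)=-a$. Suppose that $u$ equals a constant in $(-1/2,-a)$ on a maximal interval $[x_1,x_2]$ with $0<x_1<x_2$. The function $\omega_a$ is strictly increasing until it reaches $-a/2$. Hence $u(x_2)<\min\{\omega_a(x_2),-a\}$.

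By upper semicontinuity, the Poisson modification of $u$ on a small disc centered at $x_2$ is admissible. So $u$ is harmonic on that disc, and its restriction to $\mathbb R$ is real analytic near $x_2$. It then stays constant beyond $x_2$, a contradiction.

*Part (iii).* Put $z=\sqrt{1-2a}$. The formula for $\omega_\alpha'$ shows that $\omega_{2a}<\omega_a$ on $(z/2,\infty)$. Thus $v_0$ satisfies both constraints strictly on the connected open set $\{\operatorname{Re}\zeta>z/2\}\setminus[z,\infty)$.

Choose a Jordan domain with closure in this set that contains the given real point and meets $\{\operatorname{Re}\zeta>z\}$. Let $v_1$ be the Poisson modification of $v_0$ on this domain. Since $\Delta v_0=2$ where $\operatorname{Re}\zeta>z$, the strong maximum principle gives $v_1>v_0$ throughout the domain. By compactness, $(1-\eta)v_0+\eta v_1$ is admissible for small $\eta>0$. □

**Proof of Proposition 3.** If $a>1/2$, take $f(z)=p^{-a}z^2$. Now let $a\le1/2$. Integration in polar coordinates shows that every entire $g$ satisfies

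$$\sum_{q\ge0}\frac{|g^{(q)}(\theta)|^2}{q!}=\frac1\pi\int|g(z)|^2e^{-|z-\theta|^2}\,dA(z).\tag{A.5}$$

*Step 1: a Bergman kernel.* Put $\Phi=(\ell-2)u$. Let $(h_i)$ be an orthonormal basis of the Hilbert space of entire functions with

$$\|h\|_\Phi^2=\int|h|^2e^{-\Phi}(1+|\zeta|^2)^{-3}\,dA<\infty.$$

Define

$$\mathcal K(\zeta)=\sum_i|h_i(\zeta)|^2=\sup_{h\neq0}\frac{|h(\zeta)|^2}{\|h\|_\Phi^2}.$$

Apply the submean inequality to $|h|^2$ on the disc of radius $1/\{\ell(1+|y|)\}$ centered at $\zeta=x+iy$. By (4) and (A.3),

$$\mathcal K(\zeta)\le C\ell^2(1+|\zeta|)^8e^{-2y^2}p^{\,y^2+\omega_a(x)},\qquad\mathcal K(x)\le C\ell^2(1+|x|)^6p^{-a}.\tag{A.6}$$

For a lower bound we use Hörmander (1990, Theorem 4.4.2). It states that if $\Phi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\Phi}dA<\infty$, then $\partial v/\partial\bar\zeta=g$ has a solution with

$$\int|v|^2e^{-\Phi}(1+|\zeta|^2)^{-2}\,dA\le\int|g|^2e^{-\Phi}\,dA.$$

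Fix a real $x$ with $|x|\le4$. Let $\varphi$ be a smooth cutoff that equals $1$ near $x$, is supported in $|\zeta-x|\le1/\ell$, and is chosen so that

$$g=\frac{\partial\varphi/\partial\bar\zeta}{\zeta-x}\quad\text{satisfies}\quad|g|\le C\ell^2.$$

On this disc $\Phi\ge\Phi(x)-1$, by (A.4). Let $v$ be the solution above. Then $h=\varphi-(\zeta-x)v$ is entire. Also $h(x)=1$, since $v$ is holomorphic near $x$, and $\|h\|_\Phi^2\le C\ell^2e^{-\Phi(x)}$. Therefore

$$\mathcal K(x)\ge c\,\ell^{-2}p^{u(x)},\qquad|x|\le4.\tag{A.7}$$

*Step 2: moderate arguments.* The function $F(\zeta)=\sum_ih_i(\zeta)\overline{h_i(\bar\zeta)}$ is entire, because its partial sums converge pointwise and are locally bounded. It equals $\mathcal K$ on $\mathbb R$, and $|F(\zeta)|^2\le\mathcal K(\zeta)\mathcal K(\bar\zeta)$. For a large absolute constant $C_1$, set

$$f_0(z)=C_1\ell^2z^2e^{-z^2/\lambda^2}F(z/\lambda).$$

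By (A.7), $f_0\ge w$ on $[-4\lambda,4\lambda]$. By (A.6), $0\le f_0(\theta)\le C\ell^4p^{-a}\theta^2$ on $\mathbb R$, and

$$|f_0(\lambda\zeta)|\le C\ell^5e^{-|\zeta|^2/2}p^{\,y^2+\omega_a(x)}.$$

Put $x_0=\theta/\lambda$. From (A.1),

$$2\sup_x\{\omega_a(x)-(x-x_0)^2\}=\sup_\eta\{2\chi_a(\eta)-(\eta-x_0)^2\}=-a-\big(\sqrt{1-a}-|x_0|\big)_+^2.$$

Substituting $z=\lambda\zeta$ in (A.5) now gives

$$V_{f_0}(\theta)\le C\ell^{11}p^{-a-(\sqrt{1-a}-|x_0|)_+^2}.$$

If $|\theta|\le1/\lambda$, the power of $p$ on the right is at most $p^{-1+2|x_0|}\le e/p$. Otherwise (A.2) bounds it by $p^{u(x_0)}\le2\ell w(\theta)$. So $f_0$ obeys the variance bound in (5).

*Step 3: large arguments.* Set

$$f_1(z)=2p^{-a}z^2\Gamma(z),\qquad\Gamma(z)=\frac1{2\sqrt\pi}\int_{|\eta|>4\lambda}e^{-(\eta-z)^2/4}\,d\eta.$$

Then $0\le f_1(\theta)\le2p^{-a}\theta^2$ on $\mathbb R$, and $f_1\ge w$ for $|\theta|\ge4\lambda$. For $z=x+iy$,

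$$|\Gamma(z)|\le2e^{y^2/4-(4\lambda-|x|)_+^2/4},\qquad|\Gamma'(z)|\le e^{y^2/4-(4\lambda-|x|)^2/4}.$$

Consequently,

$$|f_1'(z)|\le C\lambda p^{-a}|z|\,e^{y^2/3-(4\lambda-|x|)_+^2/5}.$$

Applying (A.5) to $f_1'$ gives $V_{f_1}(\theta)\le C\ell p^{-2a}(1+\theta^2)$. For $|\theta|\ge\lambda$ this is at most $C\ell w(\theta)$. For $|\theta|\le\lambda$, every real $x$ satisfies

$$\tfrac25(4\lambda-|x|)_+^2+\tfrac12(x-\theta)^2\ge\ell,$$

so the same integral is at most $C\ell^2/p$. Finally, take $f=f_0+f_1$ and use $V_f\le2V_{f_0}+2V_{f_1}$. □

**Proof of Proposition 4.** We have $\sum_qz^qH_{q,j}=\prod_{l\le N}(1+zU_{lj})$. Conditioning on $N$ gives

$$\mathbb E\prod_{l\le N}(1+zU_{lj})(1+z'U_{lj'})=\exp(z\theta_j+z'\theta_{j'}+zz'\Omega_{jj'}).$$

The same formula with absolute values justifies comparing coefficients. Write $\hat f_j=\sum_qf^{(q)}(0)H_{q,j}$. For a polynomial $f$ we obtain

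$$\mathbb E\hat f_j=f(\theta_j),\qquad\operatorname{Cov}(\hat f_j,\hat f_{j'})=\sum_{q\ge1}\frac{\Omega_{jj'}^q}{q!}f^{(q)}(\theta_j)f^{(q)}(\theta_{j'}).\tag{A.8}$$

The same holds when different polynomials are used for $j$ and $j'$.

For general $f$, use its Taylor polynomials about $\theta_j$ in coordinate $j$. Their estimators are Cauchy in $L_2$, by (A.8), $\Omega_{jj}\le1$ and $V_f(\theta_j)<\infty$. They also converge almost surely to $\hat f_j$, since $N$ is finite. Hence (A.8) holds for $f$.

Let $\circ$ denote the entrywise product. By the Schur product theorem, $(\|\Omega\|I-\Omega)\circ\Omega^{\circ(q-1)}$ is positive semidefinite. Since $\Omega_{jj}\le1$, this gives $\|\Omega^{\circ q}\|\le\|\Omega\|$. Summing (A.8) over $j$ and $j'$ finishes the proof. □

**Proof of Theorem 1.** All bounds are uniform over $\mathcal P$. Chebyshev's inequality gives $P(N>M-M_0)\to0$, so we may analyze $T$ with an unlimited supply of blocks.

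*The scales.* For a unit vector $h$, Assumptions 3 and 4 bound the $L_4$ norms of $\hat\psi$, $h'\tilde b$ and $\hat\psi\,h'\tilde b$. The vector $G_1$ is an average of terms $(\hat\psi_i-\hat\psi_{i'})(b(X_i)-b(X_{i'}))/2$. Hence $\mathbb EG_1=\tilde\gamma$ and $\|h'G_1\|_4\le C$.

The variance formula for a sample covariance gives

$$k\operatorname{Var}(G_{1j})=\tilde\sigma_j^2+\frac{\operatorname{Var}(\hat\psi)\operatorname{Var}(b_j)+\tilde\gamma_j^2}{k-1}.$$

By Proposition 1,

$$S_j^2:=k\,\mathbb EG_{1j}^2=\sigma_j^2\{1+k\tilde t_j^2/n+O(\ell^{-3/2})\}.\tag{A.9}$$

The mean of $M_0$ i.i.d. copies of a variable $Q\ge0$ falls below $\mathbb EQ-x$ with probability at most $\exp\{-M_0x^2/(2\mathbb EQ^2)\}$ (Maurer, 2003). Thus the event

$$\mathcal E=\{\hat S_j^2\ge(1-1/\ell)S_j^2\text{ for all }j\}$$

has probability at least $1-p\exp(-cn/\ell^9)\to1$.

Let $J=\{j:\hat S_j^2\le(1+1/\ell)S_j^2\}$. Chebyshev's inequality gives $\max_jP(j\notin J)\le C\ell^9/n$. By Markov's inequality, with probability tending to one,

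$$\sum_{j\in J}w(t_j)\ge I_a(t)/2.\tag{A.10}$$

Condition on the first $M_0$ blocks, and suppose that $\mathcal E$ and (A.10) hold. In the notation of Proposition 4,

$$\Omega_{jj}\le1,\qquad\|\Omega\|\le C\ell^2,\qquad\theta_j^2=\frac{mk(1-1/\ell)\tilde\gamma_j^2}{\hat S_j^2}\le2\tilde t_j^2.$$

Propositions 3 and 4 then give the conditional bounds

$$\sum_jw(\theta_j)\le\mathbb ET\le C\ell^4p^{-a}\|\tilde t\|^2,\qquad\operatorname{Var}(T)\le C\ell^{14}(1+\mathbb ET).\tag{A.11}$$

*Size.* If $t=0$, Proposition 1 and (A.11) give $\mathbb ET\le C\ell^5$ and $\operatorname{Var}(T)\le C\ell^{19}$. Hence $P(T>\ell^{10})\le C/\ell$.

*Power.* Let $J'=\{j\in J:|\tilde t_j-t_j|\le|t_j|/\ell\}$. Since $w(\theta)\le p^{-a}\theta^2$,

$$\sum_{j\in J\setminus J'}w(t_j)\le p^{-a}\ell^2\|\tilde t-t\|^2\le C\ell^3.$$

For $j\in J'$, (A.9) gives

$$\theta_j^2\ge(1-C/\ell)\,\frac{t_j^2}{1+kt_j^2/n}.$$

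The right side is increasing in $t_j^2$, and $t_j^2\le Cn$. It follows that

$$\theta_j^2\ge c\,\ell^{-2}t_j^2,\qquad|\theta_j|\ge(1-C/\ell)\min\{|t_j|,\lambda\}.$$

By Proposition 2, the second inequality implies $u(\theta_j/\lambda)\ge u(t_j/\lambda)-C/\ell$. Therefore $w(\theta_j)\ge c\,\ell^{-2}w(t_j)$ on $J'$.

If $I_a(t)\ge\ell^{17}$, then (A.10) and (A.11) give $\mathbb ET\ge c\,\ell^{15}$. Chebyshev's inequality gives $P(T\le\ell^{10})\le C\ell^{14}/\mathbb ET\le C/\ell$. □

The lower bounds use the following family. For $\theta\in\mathbb R^p$, put $v=\theta/\sqrt n$. Under $Q_\theta$, let $W$ be a uniform sign and $X\mid W\sim N(Wv,I_p)$. Let $D$ be an independent Bernoulli$(1/2)$ variable, and set $Y=(2D-1)W$.

Then $dQ_\theta/dQ_0=\exp(Wv'X-\|v\|^2/2)$, so

$$Z=n^{-1/2}\sum_iW_iX_i\sim N(\theta,I_p)$$

is sufficient. In the setting of Theorem 2 we have $\hat\psi=2W$. Thus $Z$ is proportional to the vector of scores in Section 3.4.

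**Lemma A.1.** *In the setting of Theorem 2, suppose that $\theta=\theta^s+\theta^b$, where*

$$\theta_j\theta_j^s\ge0\ \text{ for all }j,\qquad\|\theta^s\|^2\le n\varepsilon_\mu^2/\ell,\qquad\|\theta^b\|^2\le n\varepsilon_e^2\varepsilon_\mu^2/\ell.$$

*Then, uniformly in $\theta$, the law $Q_\theta^n$ is within $o(1)$ in total variation of a mixture of laws $P^n$ with $P\in\mathcal P$ and $|t_j(P)|\ge|\theta_j^s|/(1+1/\ell)$ for all $j$. If $\theta^s=0$, these laws have $\tau\equiv0$.*

**Proof.** Put $v_s=\theta^s/\sqrt n$, $v_b=\theta^b/\sqrt n$ and

$$A(x)=\tanh(v_s'x),\qquad R_0(x)=\{\tanh(v'x)-A(x)\}/\varepsilon_e.$$

Let $\mathcal G=\{|A|\le1/2,\ |R_0|\le1/2\}$ and $R=R_01_{\mathcal G}$. Give $X$ its law under $Q_\theta$. Then $\mathbb EX=0$ and $\mathbb Ee^{h'X}\le e^{\|h\|^2}$. Since $|A|\le|v_s'X|$, $|R_0|\le|v_b'X|/\varepsilon_e$ and $\varepsilon_\mu\le\ell^{-3}$,

$$\|A\|_2+\|R_0\|_2\le\varepsilon_\mu,\qquad nP(X\notin\mathcal G)\to0.$$

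Partition $\mathbb R^p$ into cubes, and let $\varsigma(x)$ take independent uniform signs on them. Given $\varsigma$, define $P$ as follows. Conditionally on $X$, the variables $D$, $Y(0)$ and $Y(1)$ are independent, $Y(d)\in\{-1,1\}$, and

$$e_0=\frac{1+\varepsilon_e\varsigma}2,\qquad\mu_0(d,\cdot)=(2d-1)A+\varsigma R.$$

Then $\tau=2A$.

After averaging over $\varsigma(X)$, the variables $2D-1$, $Y$ and $(2D-1)Y$ have conditional means $0$, $0$ and $A+\varepsilon_eR$. These three means determine the conditional law of $(D,Y)$, and on $\mathcal G$ they agree with those under $Q_\theta$. So the mixture agrees with $Q_\theta^n$ whenever all $X_i$ lie in $\mathcal G$ and in distinct cubes. For small enough cubes, this event has probability $1-o(1)$.

Under each $P$ we have $|\hat\psi|=2$ and $\|\mathbb E[\hat\psi\mid X]\|_2\le2\varepsilon_\mu$. Hence $\tilde\sigma_j=2+O(\varepsilon_\mu)$. The second claim of Proposition 1 gives $\sigma_j=2+O(\ell^{-3/2})$. The other assumptions are immediate, so $P\in\mathcal P$.

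The function $xA(x)$ is even, so its mean may be computed under $N(v,I_p)$. Gaussian integration by parts gives

$$\gamma/2=c_1v+c_2v_s,\qquad c_1=\mathbb E_{N(v,I)}A,\qquad c_2=\mathbb E_{N(v,I)}(1-A^2).$$

Here $c_1\ge0$ because $v_s'v\ge0$, and $c_2\ge1-\varepsilon_\mu^2$. The sign condition now yields $|t_j|\ge(1-O(\ell^{-3/2}))|\theta_j^s|$. □

**Proof of Theorem 2.** We may assume $t_1^0\ge\dots\ge t_p^0\ge0$. Put $\bar t=(1+1/\ell)t^0$. Proposition 2 gives $I_a(\bar t)\le C\ell^{-10}$.

If $a>1/2$, Lemma A.1 applies to $\theta=\bar t$ both with $\theta^s=0$ and with $\theta^b=0$. This proves (7). From now on, let $a\le1/2$.

*Step 1: a bound for all test functions.* Define

$$\Lambda(d\theta)=p^a\ell^{-3}(1+\theta^2)^{-2}\,d\theta,\qquad\varrho=p\phi+\Lambda*\phi.$$

For a bounded, compactly supported, real measurable function $g$, put

$$f_g(z)=\int g(\eta)\phi(\eta-z)\,d\eta,\qquad[g]=\|g\|_{L_2(\varrho)}+p^a\sup_{\theta\in\mathbb R}\frac{|f_g(\theta)|}{1+\theta^2}.$$

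We claim that, for all real $\theta$,

$$\Big|\frac{f_g(\theta)+f_g(-\theta)}2-f_g(0)\Big|\le C\ell^4w(\theta)\,[g].\tag{A.12}$$

Assume $[g]=1$. Since $(\Lambda*\phi)(\eta)\ge c\,p^a\ell^{-3}(1+\eta^2)^{-2}$,

$$1/\varrho(\lambda\eta)\le C\ell^5(1+\eta^2)^2p^{2\chi_a(\eta)}.$$

By (A.1), together with $\chi_a\le0$ and $\omega_a\ge-1/2$,

$$p^{2\chi_a(\eta)-2(\eta-x)^2}\le e\,p^{2\omega_a(x)}e^{-2(\eta-x)^2}.$$

Cauchy–Schwarz therefore gives, for $\zeta=x+iy$,

$$|f_g(\lambda\zeta)|\le C\ell^3(1+x^2)\,p^{\,y^2+\omega_a(x)}.\tag{A.13}$$

On the real line we also have $|f_g(\lambda x)|\le2\ell(1+x^2)p^{-a}$. Since $(1+x^2)e^{-x^2}\le1$, the subharmonic function

$$\zeta\mapsto\frac1{\ell+1}\log\frac{|f_g(\lambda\zeta)e^{-\zeta^2}|}{C_2\ell^3}$$

is admissible for a large absolute constant $C_2$. It is thus at most $u$. This gives $|f_g(\theta)|\le C\ell^3p^{u(\theta/\lambda)}$ for $|\theta|\le\lambda$. For $|\theta|\ge\lambda$, we have $|f_g(\theta)|\le2w(\theta)$ directly. As $u(0)=-1/2\le u$, these bounds prove (A.12) for $|\theta|\ge1/\lambda$.

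On the disc $|z|\le2/\lambda$, (A.13) gives $|f_g|\le C\ell^3p^{-1/2}$. Cauchy's estimate then gives $|f_g''|\le C\ell^4p^{-1/2}$ on $[-1/\lambda,1/\lambda]$. Taylor's theorem proves (A.12) for the remaining $\theta$.

*Step 2: duality.* Let $j_0=\lceil p/\ell^2\rceil$. Let $\Pi$ be the symmetrization about zero of the positive measure

$$\ell\sum_{j\le j_0}\delta_{\bar t_j}+(p-\ell j_0-4p^a\ell^{-3})\,\delta_{\bar t_{j_0}}.$$

Monotonicity of $w$ gives $\int w\,d\Pi\le(\ell+\ell^2)I_a(\bar t)\le C\ell^{-8}$. By (A.12), the linear functional $L(g)=\int\{f_g-f_g(0)\}\,d\Pi$ satisfies $|L(g)|\le\ell^{-3}[g]$.

Embed $g$ as $(g,\ p^af_g/(1+\theta^2))$ in $L_2(\varrho)\times C_0(\mathbb R)$ with the sum norm. The Hahn–Banach and Riesz theorems give a function $h$ and a signed measure $\nu$ such that

$$L(g)=\int gh\varrho+\int f_g\,d\nu,\qquad\|h\|_{L_2(\varrho)}\le\ell^{-3},\qquad\int(1+\theta^2)\,d|\nu|\le p^a\ell^{-3}.$$

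Since $g$ is arbitrary,

$$\{\Pi-\Pi(\mathbb R)\delta_0-\nu\}*\phi=h\varrho\quad\text{almost everywhere.}\tag{A.14}$$

*Step 3: two priors.* Define probability measures $\pi_0$ and $\pi_1$ by

$$p\pi_0=\nu^++\Lambda+m_0\delta_0,\qquad p\pi_1=\Pi+(\nu^-+\Lambda+m_1\delta_0),$$

where $m_0$ and $m_1$ make the total masses equal to $p$. Then $m_0\ge p/2$ and $0\le m_1\le4p^a\ell^{-3}$. By (A.14),

$$p(\pi_1-\pi_0)*\phi=h\varrho+\nu(\mathbb R)\phi,\qquad p\pi_0*\phi\ge\varrho/2.$$

Using $\varrho\ge p\phi$ and $a\le1/2$, we get

$$\chi^2(\pi_1*\phi\,\|\,\pi_0*\phi)\le\frac4p\Big\{\|h\|_{L_2(\varrho)}^2+\frac{\nu(\mathbb R)^2}p\Big\}\le\frac8{p\ell^6}.$$

The $\chi^2$ divergence of the $p$-fold products is thus at most $e^{8/\ell^6}-1$. By sufficiency of $Z$, the mixtures of $Q_\theta^n$ over $\theta\sim\pi_0^{\otimes p}$ and over $\theta\sim\pi_1^{\otimes p}$ are $o(1)$ apart in total variation.

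*Step 4: the priors lie in the model.* Call a coordinate *spurious* if it is drawn from $\nu^++\Lambda$ under $\pi_0$, or from $\nu^-+\Lambda+m_1\delta_0$ under $\pi_1$. Under either prior, the sum of $1+\theta_j^2$ over the spurious coordinates has mean at most $9p^a\ell^{-3}$. With probability tending to one, this sum is at most $p^a/\ell$. On that event it is at most $n\varepsilon_e^2\varepsilon_\mu^2/\ell$. Indeed, either there are no spurious coordinates, or $p^a\ge\ell$ and (3) applies.

Under $\pi_0$, take $\theta^s=0$. Lemma A.1 then applies with probability tending to one, and gives laws with $\tau\equiv0$.

Under $\pi_1$, take $\theta_j^s=\theta_j$ on the coordinates drawn from $\Pi$. On the spurious coordinates take $\theta_j^s=\pm\bar t_{j_0}$, with the sign of $\theta_j$. We have $\bar t_{j_0}\le1$, because $j_0p^{-1/2}\bar t_{j_0}^2\le I_a(\bar t)$. So $\theta^b=\theta-\theta^s$ satisfies the bound in Lemma A.1. Moreover,

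$$\mathbb E\|\theta^s\|^2\le(\ell+\ell^2)\|\bar t\|^2\le Cn\varepsilon_\mu^2\ell^{-2},$$

so the bound on $\theta^s$ holds with probability tending to one.

Every $|\theta_j^s|$ is at least $\bar t_{j_0}$. Each of the $j_0$ components of mass $\ell$ in $\Pi$ is drawn at least once, except with probability at most $j_0e^{-\ell}\to0$. Hence $\theta^s\succeq\bar t$ with probability tending to one, and Lemma A.1 gives laws with $t\succeq t^0$.

We have found a null mixture and an alternative mixture that are $o(1)$ apart in total variation. This proves (7). □

**Proof of Theorem 3.** Here $I_a(t^0)=p^{1-\kappa+u(\sqrt r)+o(1)}$. The claim for $\kappa>1-a$ and part (i) follow from Theorems 1 and 2 and Proposition 2. Part (ii) follows from Proposition 2(i) and (iii), because $r_\alpha(\kappa)$ solves $\omega_\alpha(\sqrt r)=\kappa-1$.

For part (iii), choose $x$ with $\sqrt r<x<\sqrt{r_{2a}(\kappa)}$, and put $z=\sqrt{1-2a}$. Then $x<1$, and

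$$\eta:=\kappa-1-\omega_{2a}(x)>0.$$

Let the $\theta_j$ be independent, equal to $x\lambda$ with probability $q=2s/p$ and to zero otherwise. With probability tending to one, between $s$ and $3s$ of them are nonzero. By Lemma A.1 with $\theta^b=0$, the resulting mixture is within $o(1)$ of a mixture of alternatives.

Form $Z'$ from $Z$ as follows. Whenever $\theta_j\ne0$ and $|Z_j|>z\lambda$, replace $Z_j$ by an independent $N(4\lambda,1)$ variable. With probability tending to one, all Gaussian noises are at most $3\lambda/2$ in absolute value, and then $|Z_j'|\ge|Z_j|$ for every $j$. So a monotone test rejects at least as often under $Z'$ as under $Z$, up to $o(1)$.

The coordinates of $Z'$ are i.i.d. with density

$$g_1(y)=(1-q)\phi(y)+q\,\phi(y-x\lambda)1\{|y|\le z\lambda\}+q'\phi(y-4\lambda),$$

where $q'=qP(|N(x\lambda,1)|>z\lambda)$. By (A.2),

$$pq'\le4s\,p^{-(z-x)_+^2}\le Cp^{a-\eta}.$$

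Compare $g_1$ with $g_0=(1-q')\phi+q'\phi(\cdot-4\lambda)$. This density arises from the prior under which $\theta_j=4\lambda$ with probability $q'$ and $\theta_j=0$ otherwise. With probability tending to one, that prior has at most $p^{a-\eta/2}$ nonzero coordinates, and hence none if $a=0$. By Lemma A.1 with $\theta^s=0$, it yields a mixture within $o(1)$ of a null mixture.

Finally, (A.1) gives

$$\int_{|y|\le z\lambda}\frac{\phi(y-x\lambda)^2}{\phi(y)}\,dy\le C\lambda\,p^{1+2\omega_{2a}(x)}.$$

Therefore

$$p\,\chi^2(g_1\,\|\,g_0)\le Cpq^2\{1+\lambda p^{1+2\omega_{2a}(x)}\}\le C\lambda p^{-2\eta}\to0.$$

So the law of $Z'$ is within $o(1)$ of the law of $Z$ under the null mixture. The average power of a monotone test is thus at most its size plus $o(1)$, which is (7). □
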